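# OPTIMAL PRIMAL AND DUAL RATIOS FOR THE PACKING PROBLEM WITH POLYNOMIALLY MANY CALLS TO A WEAK BLOCK SOLVER

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the general packing problem with $M\ge2$ constraints and a block solver of known overall ratio $C$. Previous algorithms, including those of [Zhang, TCS 2004], guarantee at best a ratio arbitrarily close to $C$ for the primal and the dual problem. We give a deterministic algorithm that attains, up to any relative error $\varepsilon$, the ratio $C$ for the primal problem and the smaller ratio $CM/(M+C-1)$ for the dual problem. Its number of calls to the solver is polynomial in $M$, $\varepsilon^{-1}$ and $\ln C$. If the block is accessible only through the solver, neither ratio can be improved with any number of calls. In this model we thus determine the weakest solvers that suffice and settle the open problem of Zhang. We also show that NP-hardness of a gap $C$ in the block problem carries over to the new dual ratio.

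## 1. Introduction

The *packing problem*, also called the *convex min-max resource-sharing problem*, asks for

$$(P)\qquad \lambda^*=\inf_{x\in B}\lambda(x),\qquad \lambda(x)=\max_{1\le m\le M}f_m(x).$$

Here $B$ is a nonempty convex set and $f=(f_1,\dots,f_M)$ consists of nonnegative convex functions on $B$. We assume $M\ge2$ and $\lambda^*>0$. Let $e$ be the all-ones vector, $e_m$ the $m$-th unit vector, $|a|=e^Ta$, and $P=\{p\in\mathbb R^M_+:|p|=1\}$. For $a\ge0$ put $\Lambda(a)=\inf_{x\in B}a^Tf(x)$. This function is concave, nondecreasing, positively homogeneous and upper semicontinuous. By Lagrangian duality, its maximum on $P$ is $\lambda^*$. We denote a maximizer by $p^*$.

A weak block solver $ABS(p,t,c)$ returns, for a price vector $p$, a point $\hat x\in B$ with $p^Tf(\hat x)\le c(1+t)\Lambda(p)$. We call $C=c(1+t)\ge1$ its *overall ratio* and assume that $C$ is known. The solver is used for the two problems

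$$(P_{\varepsilon,c})\qquad\text{find }x\in B\text{ with }\lambda(x)\le c(1+\varepsilon)\lambda^*,$$

$$(D_{\varepsilon,c})\qquad\text{find }p\in P\text{ with }\Lambda(p)\ge(1-\varepsilon)\lambda^*/c.$$

Zhang [20] asked how weak the solver may be. He solved both problems with $t=8\varepsilon/(70-10\varepsilon)$. With a slightly smaller $t$ he obtained the bound $O(Mc^2(\ln M+\varepsilon^{-3}\ln c+\varepsilon^{-2}\ln\varepsilon^{-1}))$ on the number of calls. For the primal problem alone he allowed $t$ slightly above $\varepsilon/6$. He conjectured that a ratio below $c$ can be attained, with $(c+1)/2$ as the limit.

**Related results:** The algorithms in [20] build on the logarithmic potential methods of Grigoriadis and Khachiyan [8], Villavicencio and Grigoriadis [18], and Jansen and Zhang [11]. Müller, Radke and Vygen [16] and Blankenburg [4] gave faster algorithms for instances with many blocks. Kolmogorov [15] recently treated blocks with mixed constraints, and Diakonikolas and Kornowski [7] treated explicit linear programs.

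For the approximation ratio, the strongest earlier results known to us use the ellipsoid method with approximate separation; see Carr and Vempala [5] and Jansen [10]. The closest is by Hellerstein, Lidbetter and Pirutinsky [9]. They compute $C$-optimal strategies for both players of a zero-sum game from a $C$-approximate best response oracle. None of these results guarantees a ratio below $C$.

**Our contribution:** Define

$$C_M=\frac{CM}{M+C-1}.$$

For $C>1$ this is smaller than both $C$ and $M$. Our main result, Theorem 9, computes $x$ and $p$ with

$$\lambda(x)\le(1+\varepsilon)C\lambda^*\qquad\text{and}\qquad\Lambda(p)\ge(1-\varepsilon)\lambda^*/C_M$$

in polynomially many calls. Both ratios are optimal when $B$ is accessible only through the solver (Theorem 10). In this model the conjecture of [20] is therefore false for the primal problem. For the dual problem a ratio below $c$ is indeed attainable, but the limit is $cM/(M+c-1)$.

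The gain over $C$ is substantial when $M$ is comparable to $C$, and it tends to zero as $M/C$ grows. For fixed $C$ and $M\ge22$ we use $M\varepsilon^{-8/3}$ calls, up to logarithmic factors. For fixed $c>1$ this is below the primal-dual bound of [20], again up to logarithmic factors. For $M\le21$ we use $O(\varepsilon^{1-M})$ calls, apart from the primal part. We do not claim that these numbers of calls are optimal.

The ratio $C_M$ can be reached with exponentially many calls by adapting the classical Helly-type proof of the Minkowski–Radon theorem on the asymmetry of convex bodies [6]. The main work is to reach it with polynomially many. For this we use the volume potential of John [12] with the weight update of Wynn [19] and Khachiyan [13]. The usual stopping rule of that method maximizes a convex quadratic function, which a block solver cannot do efficiently. As in the computation of barycentric spanners [1], we test only linear functions. The new ingredients are the convex body on which the method runs, the directions tested, and a correction of the final weights that makes the ratio exact.

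**Applications:** Suppose that an adversary chooses a distribution over $M$ cost scenarios, and a planner then solves an NP-hard problem under the expected costs. The adversary's task is the dual problem. For weighted vertex cover with two scenarios, we find a distribution of ratio arbitrarily close to $4/3$, using only a 2-approximation for the planner. This ratio is optimal under the Unique Games Conjecture and P $\ne$ NP (Corollary 13).

Section 2 contains the cutting plane tools and the primal algorithm. Section 3 presents algorithm $\mathcal A$ for few constraints, and Section 4 presents algorithm $\mathcal F$ for many constraints. Section 5 gives the lower bounds. Unless stated otherwise, we work with real arithmetic.

## 2. Cutting planes and the primal problem

We use the notation

$$n=M-1,\qquad\eta=\frac1{M+C-1},\qquad\rho=(C-1)\eta,\qquad\beta=n\eta.$$

Then $1-\rho=M\eta$, $1-\beta=C\eta$ and $C_M=(1-\rho)C$.

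A call at a vector $a\ge0$ means a call at $a/|a|$, or at $e/M$ if $a=0$. Its answer $\hat x$ satisfies

$$a^Tf(\hat x)\le C\Lambda(a),\qquad\Lambda(a')\le a'^Tf(\hat x)\quad\text{for all }a'\ge0.\tag{1}$$

We need the following result of Vaidya [17].

**Lemma 1** *There is a deterministic method that, given a cube $Q\subset\mathbb R^M$ of side $R$ and a number $0<r<R$, queries $O(M\ln(MR/r))$ points, with polynomially many arithmetic operations. If each query is answered by a closed halfspace not containing the queried point, then the intersection of $Q$ with these halfspaces contains no cube of side $r$.*

The next lemma is the known approximate separation argument [5, 9, 10], in the form we need.

**Lemma 2** *For $\xi\in(0,1/2]$, with $O(M\ln^2(M/\xi))$ calls and one explicit linear program, we can compute $\bar x\in B$ and $\bar p\in P$ with $C\Lambda(\bar p)\ge(1-\xi)\lambda(\bar x)$.*

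*Proof.* Let $g(q)$ be the minimum of $q^Tf(\hat x)$ over all answers $\hat x$ obtained so far. We maintain $\bar p\in P$ and numbers $\theta_-\le\theta_+$ with

$$C\Lambda(\bar p)\ge\theta_-,\qquad\max_Pg\le\theta_+/(1-\xi/2).$$

A first call at $\bar p=e/M$ allows us to start with $\theta_-=|f(\hat x)|/M>0$ and $\theta_+=M\theta_-$.

Let $\theta$ be the midpoint of $[\theta_-,\theta_+]$. Run Lemma 1 on $[0,1]^M$ with $r=\xi/(2M)$. If a query $q$ violates $q\ge0$ or $|q|\le1$, answer with that constraint. Otherwise call the solver at $q$.

- If $q^Tf(\hat x)\ge\theta$, stop the run and set $\bar p=q/|q|$ and $\theta_-=\theta$. This is valid by (1).
- Otherwise answer with the halfspace $\{q':q'^Tf(\hat x)\ge\theta\}$.

If all queries are answered, set $\theta_+=\theta$. This is valid too. Indeed, if some $q\in P$ had $g(q)>\theta/(1-\xi/2)$, then the cube $(1-\xi/2)q+[0,r]^M$ would lie in all the halfspaces.

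After $O(\ln(M/\xi))$ runs we have $\theta_-\ge(1-\xi/2)\theta_+$. By linear programming duality and the convexity of $f$, one linear program yields a convex combination $\bar x$ of the answers with $\lambda(\bar x)\le\max_Pg\le\theta_-/(1-\xi)$. ∎

For the rest of Sections 2–4, fix $\varepsilon\in(0,1)$ and put

$$\sigma=\varepsilon/4,\qquad\xi=\sigma/(2C),\qquad\bar\lambda=\lambda(\bar x).$$

Lemma 2 gives $\lambda^*\le\bar\lambda\le C\lambda^*/(1-\xi)\le(1+\varepsilon)C\lambda^*$. So $\bar x$ is the required primal solution. Moreover,

$$\xi\bar\lambda\le\sigma\lambda^*,\qquad C\Lambda(\bar p)\ge\bar\lambda-\sigma\lambda^*.\tag{2}$$

If $\rho\le\sigma$, then $C_M\Lambda(\bar p)\ge(1-\sigma)^2\lambda^*$, and $\bar p$ is the required dual solution. It remains to solve the dual problem when $\rho>\sigma$.

## 3. Approximation algorithm $\mathcal A$ for few constraints

Algorithm $\mathcal A$ calls the solver on a grid. For each grid point $q$, it then requires the output to be good in case $q$ is optimal.

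**Algorithm $\mathcal A(f,B,\varepsilon,C)$:**

1. Set $k=\lceil M/\varepsilon\rceil$ and $G=\{q\in P:kq\in\mathbb Z^M\}$.
2. Call the solver at every $q\in G$ and set $\theta(q)=q^Tf(\hat x)$.
3. For $q\in G$ with $\theta(q)>0$, let $P_q$ be the set of points $\sum_{q'\in G}w(q')q'$, where $w$ is a probability vector on $G$ satisfying
$$(C-1)w(q)\theta(q)+\sum_{q'\in G}w(q')\theta(q')\ge\Big(1+\frac{C-1}M\Big)\theta(q).\tag{3}$$
4. Find a point $p$ common to all $P_q$ by linear programming, and return it.

### 3.1 Analysis of algorithm $\mathcal A$

**Theorem 3** *Algorithm $\mathcal A$ returns $p\in P$ with $C_M\Lambda(p)\ge(1-\varepsilon)\lambda^*$. It makes $\binom{k+M-1}{M-1}$ calls, which is $O(\varepsilon^{1-M})$ for fixed $M$.*

*Proof.* The sets $P_q$ are convex subsets of the $(M-1)$-dimensional simplex $P$. By Helly's theorem, step 4 succeeds if any $M$ or fewer of them intersect. Take such a subfamily, with points $q_i$ and values $\theta_i>0$. It suffices to find one probability vector $w$ on these points with

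$$(C-1)w_i+\sum_jw_j\theta_j/\theta_i\ge1+(C-1)/M\quad\text{for all }i.$$

By the minimax theorem, it is enough to satisfy each convex combination of these inequalities separately. For the combination with coefficients $\pi_i$, choose $w=\pi$. The Cauchy–Schwarz inequality gives

$$(C-1)\sum_i\pi_i^2+\Big(\sum_i\pi_i\theta_i\Big)\Big(\sum_i\pi_i/\theta_i\Big)\ge\frac{C-1}M+1,$$

as required.

Some $q\in G$ satisfies $q\ge(1-M/k)p^*$, as one sees by rounding up the entries of $(k-M)p^*$. Hence $\Lambda(q)\ge(1-\varepsilon)\lambda^*$. By (1), $\alpha=\Lambda(q)/\theta(q)$ lies in $(0,1]$. Let $w$ witness $p\in P_q$. Concavity, (1) and (3) give

$$C\Lambda(p)\ge Cw(q)\Lambda(q)+\sum_{q'\ne q}w(q')\theta(q')\ge\alpha\Big(1+\frac{C-1}M\Big)\theta(q)=\frac C{C_M}\Lambda(q).\qquad∎$$

## 4. Fast approximation algorithm $\mathcal F$ for many constraints

In this section $M\ge22$ and $\rho>\sigma$. Put

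$$\delta=\sigma/\rho<1,\qquad W=(1+\delta)M,\qquad M'=(1+\sigma)M.$$

For a level $\gamma\in[(1-\rho)\bar\lambda,\bar\lambda]$ we will compute a vector $U\ge0$ with

$$C_M\Lambda(U)\ge M\lambda^*+\gamma(|U|-M').\tag{4}$$

If $|U|=M'$, then $U/M'$ is the desired price vector. We approach this situation by bisection on $\gamma$.

Fix $\gamma$. With $z_+=\max\{z,0\}$, define

$$s(a)=\frac{|a|-1}{2\beta},\qquad\ell(a)=\eta\big((1+s(a))_+^2-1\big),\qquad\psi(a)=\gamma\big(|a|+(C-1)\ell(a)\big).$$

The function $\psi$ is convex and differentiable, and $\ell\ge-\eta$. Let

$$K=\{a\ge0:s(a)\le1,\ \psi(a)\le\Lambda(a)\},\qquad K_C=\{a\ge0:s(a)\le1,\ \psi(a)\le C\Lambda(a)\}.$$

Then $K$ is compact and convex, $K\subseteq K_C$, and $|a|\le3$ on $K_C$. If $a\ge0$ and $|a|\le\rho/3$, then $s(a)\le-1/3$, so $\psi(a)\le\gamma(\rho/3-5\rho/9)<0$. Therefore

$$\{a\ge0:|a|\le\rho/3\}\subseteq K.\tag{5}$$

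A *design* is a finite list of points $a_j\in K_C$ with positive weights $w_j$ of sum $W$, such that $\Sigma=\sum_jw_ja_ja_j^T$ is nonsingular. For a design we write

$$\langle a,b\rangle=a^T\Sigma^{-1}b,\qquad\|a\|=\langle a,a\rangle^{1/2},\qquad\ell_j=\ell(a_j),\qquad v=\sum_jw_j\ell_ja_j.$$

The solver is used through the following subroutine.

**Lemma 4** *There is a procedure $Search(b)$ that makes $O(M\ln(M/\varepsilon))$ calls. It either returns $a\in K_C$ with $\|a\|\ge1-\delta/8$, or correctly reports that $\langle a,b\rangle\le\|b\|$ for all $a\in K$.*

*Proof.* We may assume $b\ne0$. For each of the two functions $\varphi=\pm\langle\cdot,b\rangle/\|b\|$, run Lemma 1 on $[0,3]^M$ with $r=\sigma/(48M)$. If a query $a$ violates one of the linear constraints $a\ge0$, $s(a)\le1$ and $\varphi(a)\ge1-\delta/8$, answer with that constraint. Otherwise call the solver at $a$.

If $a^Tf(\hat x)\ge\psi(a)$, then $a\in K_C$ by (1), and $\|a\|\ge\varphi(a)$. In this case return $a$. Otherwise answer with

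$$\{a':a'^Tf(\hat x)\ge\psi(a)+\nabla\psi(a)^T(a'-a)\}.$$

This halfspace contains $K$ and excludes $a$. If neither run returns a point, make the report.

Suppose the report is false. Then $\max_K|\varphi|>1$. Let $a'$ attain this maximum, and choose the sign so that $\varphi(a')>0$. The set $(1-\delta/16)a'+(\delta/16)K$ lies in $K$, and $\varphi\ge1-\delta/8$ on it. So it lies in all halfspaces of that run. By (5) it contains a cube of side $\delta\rho/(48M)=r$, contradicting Lemma 1. ∎

**Procedure $Design(\gamma)$:**

1. Start with the points $(\rho/3)e_1,\dots,(\rho/3)e_M$, each of weight $1+\delta$. Set $\tau=\delta/((2+\delta)M)$.
2. By Carathéodory's theorem, pass to a sublist of at most $M^2$ points with new weights, keeping $\Sigma$ and $W$ unchanged.
3. If $\|a_j\|>1$ for some $j$, set $a=a_j$ and go to step 6.
4. Run $Search(b)$ for $b=v$ and, for every $j$, for $b=a_j$ and $b=a_j+v$. If some run returns a point $a$, go to step 6.
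5. Return $U=\sum_jw_j(1+\ell_j)a_j$.
6. Divide all weights by $1+\tau$, add $a$ with weight $\tau W/(1+\tau)$, and go to step 2.

**Algorithm $\mathcal F(f,B,\varepsilon,C)$:**

1. Compute $\bar x$ and $\bar p$ by Lemma 2. Set $\gamma_1=(1-\rho)\bar\lambda$, $\gamma_2=\bar\lambda$ and $U_2=0$. Leave $U_1$ undefined.
2. While $\gamma_2-\gamma_1>\xi\bar\lambda$, set $\gamma=(\gamma_1+\gamma_2)/2$ and $U=Design(\gamma)$. If $|U|>M'$, set $(\gamma_1,U_1)=(\gamma,U)$. Otherwise set $(\gamma_2,U_2)=(\gamma,U)$.
3. If $U_1$ is defined, let $U$ be the convex combination of $U_1$ and $U_2$ with $|U|=M'$. Otherwise let $U=U_2+(M'-|U_2|)\bar p$.
4. Return $\bar x$ and $p=U/M'$.

### 4.1 Analysis of algorithm $\mathcal F$

We begin with the property for which $\ell$ was chosen.

**Lemma 5** *Let $a\in K_C$, $d=|a|-1$ and $\ell=\ell(a)$. Then $(n-d)\ell-d\ge\frac{n(n-6)}{9\beta}\ell^2$.*

*Proof.* Write $s=s(a)$, so that $d=2\beta s$. If $|s|\le1$, then $n\ell=\beta s(2+s)$. Hence

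$$(n-d)\ell-d=\beta s^2\Big(1-\frac{2\beta(2+s)}n\Big)\ge\beta s^2\,\frac{n-6}n,\qquad\ell^2\le\frac{9\beta^2s^2}{n^2}.$$

For $s\le-1$, the value $\ell=-\eta$ is constant, and $n\ell-(1+\ell)d$ grows as $s$ decreases. ∎

The next lemma is the core of the proof.

**Lemma 6** *For $\gamma\in[(1-\rho)\bar\lambda,\bar\lambda]$, the vector $U$ returned by $Design(\gamma)$ is nonnegative and satisfies (4).*

*Proof.* Nonnegativity follows from $1+\ell_j\ge1-\eta>0$. Fix any $x\in B$, and define $\zeta$ and $y$ by

$$\zeta=\frac{Cf(x)/\gamma-e}{C-1},\qquad\lambda^*=\gamma(1+\rho y).$$

Since $\lambda^*\le\gamma/(1-\rho)$, we have $y\le1/(1-\rho)<1/\beta$. We will prove

$$\zeta^TU-|U|/M\ge y-\delta.\tag{6}$$

Multiplying (6) by $M\rho\gamma=(1-\rho)(C-1)\gamma$ gives

$$C_Mf(x)^TU-\gamma|U|\ge M(\lambda^*-\gamma)-M\sigma\gamma.$$

Taking the infimum over $x$ then yields (4).

*Step 1: reformulation.* Since $a_j\in K_C$, the numbers $h_j=\zeta^Ta_j-\ell_j$ are nonnegative. Put

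$$H=\sum_jw_jh_j,\qquad T=\|v\|,\qquad\mu=\frac1H\sum_jw_jh_j\langle a_j,v\rangle,$$

with $\mu=0$ if $H=0$. At termination $\|a_j\|\le1$ for all $j$, so $|\mu|\le T$. By definition,

$$\Sigma\zeta=\sum_jw_jh_ja_j+v,\qquad\zeta^Ta=\langle a,\Sigma\zeta\rangle\quad\text{for all }a.\tag{7}$$

We have $T^2=\sum_jw_j\ell_j\langle a_j,v\rangle$ and also $T^2=\sum_jw_j\langle a_j,v\rangle^2$. The Cauchy–Schwarz inequality therefore gives $T^2\le\sum_jw_j\ell_j^2$. By (7),

$$H\mu+T^2=\zeta^Tv=\sum_jw_j\ell_j(h_j+\ell_j)\ge-\eta H+T^2.$$

Thus $\mu\ge-\eta$, and

$$F:=H+\zeta^Tv=(1+\mu)H+T^2\ge0.$$

Let $d_j=|a_j|-1$. Then $\zeta^TU=F+\sum_jw_j\ell_j$ and $|U|=\sum_jw_j(1+\ell_j)(1+d_j)$. Hence

$$\zeta^TU-\frac{|U|}M=F+S-(1+\delta),\qquad\text{where }S=\frac1M\sum_jw_j\big((n-d_j)\ell_j-d_j\big).$$

So (6) is equivalent to $F+S\ge1+y$. By Lemma 5,

$$S\ge\frac{n(n-6)}{9(n+1)\beta}\,T^2\ge\Big(\frac n{(n-1)\beta}+\frac12\Big)T^2.\tag{8}$$

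The last step uses $\beta<1$ and $\frac{n(n-6)}{9(n+1)}\ge\frac n{n-1}+\frac12$. This inequality holds at $n=21$, and beyond that its left side increases while its right side decreases.

Since $F,S\ge0$, we are done if $y<-1$. Assume from now on that $-1\le y<1/\beta$.

*Step 2: a point of $K$ on the optimal ray.* Put

$$D=2+(1-2\beta)y,\qquad s=y/D,\qquad\omega=1+2\beta s=(2+y)/D.$$

The affine function $D$ equals $1+2\beta$ at $y=-1$ and $1/\beta$ at $y=1/\beta$. Hence $D\ge1$ and $\omega>0$. Since $\beta y<1$ we have $y<D$, so $|s|\le1$. Moreover,

$$sy\ge s^2,\qquad\omega y=2s+sy.\tag{9}$$

For $a^*=\omega p^*$ we get $s(a^*)=s$ and $\ell(a^*)=\eta(2s+s^2)\le\eta\omega y$. Therefore $\psi(a^*)\le\omega\lambda^*=\Lambda(a^*)$, that is, $a^*\in K$. From $f(x)^Tp^*\ge\lambda^*$, $C\eta=1-\beta$ and (9) we obtain

$$\zeta^Ta^*\ge\omega\big(1+(1-\beta)y\big)=1+y+\beta sy=:R.$$

*Step 3: the stopping rule.* We claim that

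$$F\ge1+(1+u)(R-1)-T^2/2\quad\text{for some }u\text{ with }-\min\{T,\eta\}\le u\le T.\tag{10}$$

All searches in the last round ended with a report. Hence $\langle a^*,v\rangle\le T$ and $\langle a^*,a_j\rangle\le1$. Using $z\le(1+z^2)/2$, we also have

$$\langle a^*,a_j+v\rangle\le\|a_j+v\|\le1+\langle a_j,v\rangle+T^2/2.$$

Suppose first that $H\le1$. By (7), $R\le H+T$. Writing $\Sigma\zeta=\sum_jw_jh_j(a_j+v)+(1-H)v$, we also get

$$R\le H(1+\mu+T^2/2)+(1-H)T\le F-T^2/2+(1-R+T)T.$$

This is (10) with $u=T$.

Suppose now that $H>1$. Writing

$$\Sigma\zeta=\sum_jw_jh_j\Big(\frac1H(a_j+v)+\Big(1-\frac1H\Big)a_j\Big),$$

we get $R\le H+\mu+T^2/2$. If $\mu\ge0$, then $F\ge H+\mu+T^2\ge R$, and $u=0$ works. If $\mu<0$, then

$$F\ge(1+\mu)(R-\mu-T^2/2)+T^2=1+(1+\mu)(R-1)-\mu^2+(1-\mu)T^2/2.$$

Since $\mu^2\le T^2$, the choice $u=\mu$ works.

*Step 4: conclusion.* By (8) and (10), it suffices to show that

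$$E:=\beta sy+u(y+\beta sy)\ge-\frac n{(n-1)\beta}T^2.$$

If $y\le0$, then $D\le3$ and $y\le y+\beta sy\le0$. Hence

$$E\ge\frac\beta3y^2-T|y|\ge-\frac3{4\beta}T^2.$$

If $y>0$, then (9) gives $0\le y+\beta sy=2s+(1-\beta)sy\le2s+sy$. Hence

$$E\ge(\beta-\eta)sy-2Ts\ge\frac{n-1}n\beta s^2-2Ts\ge-\frac n{(n-1)\beta}T^2.\qquad∎$$

**Theorem 7** *If algorithm $\mathcal F$ stops, then $C_M\Lambda(p)\ge(1-\varepsilon)\lambda^*$.*

*Proof.* The initial pair $(\gamma_2,U_2)=(\bar\lambda,0)$ satisfies (4), because $\lambda^*\le\bar\lambda$. All later pairs satisfy (4) by Lemma 6. At the end, $\gamma_2-\gamma_1\le\sigma\lambda^*$ by (2).

If $U=\alpha U_1+(1-\alpha)U_2$, then $\alpha(|U_1|-M')=(1-\alpha)(M'-|U_2|)\le M'$. Concavity and (4) give

$$C_M\Lambda(U)\ge M\lambda^*-\sigma\lambda^*M'.$$

If $U_1$ is undefined, then $\gamma_1=(1-\rho)\bar\lambda$. By (2), $C_M\Lambda(\bar p)\ge\gamma_1-\sigma\lambda^*\ge\gamma_2-2\sigma\lambda^*$. Superadditivity of $\Lambda$ and (4) give

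$$C_M\Lambda(U)\ge M\lambda^*-2\sigma\lambda^*M'.$$

In both cases $C_M\Lambda(p)\ge\big(1/(1+\sigma)-2\sigma\big)\lambda^*\ge(1-\varepsilon)\lambda^*$. ∎

### 4.2 Running time

Let $L=\ln(MC/\varepsilon)$.

**Lemma 8** *$Design(\gamma)$ stops after $O(M\delta^{-2}L)$ rounds.*

*Proof.* A point added in step 6 satisfies

$$W\|a\|^2\ge(1+\delta)(1-\delta/8)^2M\ge(1+\delta/2)M.$$

Put $z=M\tau=\delta/(2+\delta)$. By the rank-one determinant formula, $\ln\det\Sigma$ increases by

$$\ln(1+\tau W\|a\|^2)-M\ln(1+\tau)\ge\ln(1+\delta/2)-z=-\ln(1-z)-z\ge\frac{z^2}2\ge\frac{\delta^2}{18}.$$

Initially $\det\Sigma\ge(\rho/3)^{2M}$, where $\rho>\varepsilon/4$. At all times $\operatorname{tr}\Sigma\le9W\le18M$, and so $\det\Sigma\le18^M$. ∎

**Theorem 9** *Let $M\ge2$ and $\varepsilon\in(0,1)$, and let a block solver of known overall ratio $C\ge1$ be given. A deterministic algorithm computes $x\in B$ and $p\in P$ with*

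$$\lambda(x)\le(1+\varepsilon)C\lambda^*,\qquad\Lambda(p)\ge(1-\varepsilon)\,\frac{M+C-1}{CM}\,\lambda^*.$$

*For $M\ge22$ the number of calls is*

$$O\Big(M\Big(1+\frac{\min\{M,C-1\}}\varepsilon\Big)^{8/3}L^4\Big),$$

*and for $M\le21$ it is $O(L^2+\varepsilon^{1-M})$. The remaining work consists of polynomially many arithmetic operations, at most two explicit linear programs of polynomial size, and one convex combination of block solutions.*

*Proof.* Lemma 2 uses $O(ML^2)$ calls. It gives $x$, and it also gives $p$ if $\rho\le\sigma$. Otherwise we use algorithm $\mathcal A$ for $M\le21$ and algorithm $\mathcal F$ for $M\ge22$. Correctness follows from Theorems 3 and 7.

Algorithm $\mathcal F$ runs $Design$ $O(L)$ times. By step 2 of $Design$ and Lemma 8, the number of points in a design is

$$O(\min\{M^2,M\delta^{-2}L\})=O(M^{5/3}\delta^{-2/3}L^{1/3}).$$

Each round makes $O(1)$ searches per point, and each search makes $O(ML)$ calls. The total is $O(M(M/\delta)^{8/3}L^4)$. Finally, $M/\delta=4M\rho/\varepsilon\le4\min\{M,C-1\}/\varepsilon$. ∎

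## 5. Lower bounds and the weakest block solvers

We say that an algorithm has *solver access* if it knows $M$, $C$ and $f$, but learns about $B$ only through the solver. Its primal output must always lie in $B$.

**Theorem 10** *No algorithm with solver access guarantees a primal ratio below $C$ or a dual ratio below $C_M$. This holds for any number of calls, and also for randomized algorithms with guarantees on the expected objective value.*

*Proof.* Let $f(x)=x$. If $e\in B\subseteq\{x:x\ge e/C\}$, then a solver that always answers $e$ has overall ratio $C$. The algorithm behaves identically on all these instances.

On $B=\{e\}$ it must output $e$. It therefore outputs $e$ also on the segment from $e$ to $e/C$, where $\lambda^*=1/C$.

For the dual problem, let $B_k$ be the segment from $e$ to $e/C+(1-1/C)e_k$, for $k=1,\dots,M$. On $B_k$ we have $\lambda^*=1$ and $\Lambda(p)=1/C+(1-1/C)p_k$. Some $k$ has $\mathbb E\,p_k\le1/M$, and for this $k$ we get $\mathbb E\,\Lambda(p)\le1/C_M$. ∎

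We can now say how weak the solver may be in the setting of [20].

**Corollary 11** *Assume solver access to $ABS(p,t,c)$.*

1. *$(P_{\varepsilon,c})$ is solvable if $t<\varepsilon$, and is not solvable in general if $t>\varepsilon$.*
2. *If $M(1-\varepsilon)>c$, then $(D_{\varepsilon,c})$ is solvable if $t<t^*$, and is not solvable in general if $t>t^*$, where*
$$t^*=\frac{M\varepsilon+c-1}{M(1-\varepsilon)-c}.$$
3. *If $M(1-\varepsilon)\le c$, then $e/M$ solves $(D_{\varepsilon,c})$ without any call.*

*Proof.* For $C=c(1+t)$, the inequality $1/C_M>(1-\varepsilon)/c$ is equivalent to $t<t^*$. The first two parts follow from Theorem 10 and from Theorem 9 with a sufficiently small error. The third follows from $\Lambda(e/M)\ge\lambda^*/M$. ∎

The dual bound persists when the instance is given explicitly. The proof uses the list-pruning technique known from approximable sets [3].

**Theorem 12** *Fix $M\ge2$ and $C>1$. Suppose a polynomial-time reduction maps Boolean formulas to instances of a minimization problem with convex feasible sets and nonnegative linear objectives. Suppose the optimum is at most $1$ for satisfiable formulas and at least $C$ otherwise. Form packing instances from $M$ such instances, with $B$ the product of the feasible sets and $f_m$ the $m$-th objective. If a polynomial-time algorithm always finds $p$ with $\Lambda(p)>\lambda^*/C_M$ on these instances, then P $=$ NP.*

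*Proof.* We first show how to delete one of $M$ given formulas $\phi_1,\dots,\phi_M$ without losing the last satisfiable one. Apply the reduction to the $M$ formulas $\chi_i=\bigvee_{j\ne i}\phi_j$, and run the algorithm on the resulting packing instance. Delete a formula $\phi_i$ with smallest price $p_i$. If the algorithm fails to return a price vector within its time bound, delete any formula.

The deletion could be harmful only if exactly one formula $\phi_k$ is satisfiable. In that case $\chi_k$ is the only unsatisfiable $\chi_i$. So $\lambda^*\ge C$ and $\Lambda(p)\le1-p_k+p_k\lambda^*$. If $p_k\le1/M$, this gives

$$\Lambda(p)/\lambda^*\le(1-p_k)/C+p_k\le1/C_M,$$

contrary to the assumption. Hence $p_k>1/M$, and $\phi_k$ is kept.

To decide a formula, branch on its variables one at a time. After each variable, prune the list of restricted formulas to at most $M-1$ members. At the end, evaluate the remaining members. ∎

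**Corollary 13** *Fix $M\ge2$. Given a graph and $M$ nonnegative rational vertex weightings, consider the problem of finding a convex combination of the weightings that maximizes the minimum weight of a vertex cover. Every fixed ratio above $2M/(M+1)$ is attainable in polynomial time. Under the Unique Games Conjecture and P $\ne$ NP, no fixed ratio below $2M/(M+1)$ is.*

*Proof.* Let $B$ be the convex hull of the incidence vectors of vertex covers. Apply Theorem 3 with the 2-approximation of Bar-Yehuda and Even [2]. For fixed $M$ and $\varepsilon$, algorithm $\mathcal A$ is polynomial also in the bit model.

Khot and Regev [14] showed the following under the conjecture: for every $\nu>0$, it is NP-hard to distinguish graphs with a cover of relative size at most $1/2+\nu$ from graphs in which every cover has relative size at least $1-\nu$. Disjoint unions of graphs realize the products in Theorem 12. Apply that theorem with $C=(1-\nu)/(1/2+\nu)$, and let $\nu\to0$. ∎

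## 6. Conclusion and open problem

With solver access and overall ratio $C$, the optimal ratios are $C$ for the packing problem and $CM/(M+C-1)$ for its dual. One deterministic algorithm approaches both with polynomially many calls.

The ratio $C$ needs only a number of calls that is polylogarithmic in $\varepsilon^{-1}$ (Lemma 2). We do not know whether the same is true for $C_M$. It would also be interesting to remove the condition $M\ge22$ from algorithm $\mathcal F$. Our proof uses it in (8), to absorb the second-order terms.
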